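\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}

\newtheorem{col}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{mydef}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\CF}{\mathcal{C}_{\mathrm{F}}}
\newcommand{\CE}{\mathcal{C}_{\mathrm{E}}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Functional and Linear Exact Repair Capacities of Distributed Storage Systems with Repairing Nodes in Packet Erasure Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Failed storage nodes often have to be regenerated over links that lose packets. Gerami, Xiao, Li, Fischione and Lin found the functional-repair capacity of such a system. They also proposed small repairing storage nodes, which serve only as helpers, and found the storage that one such node needs at the two ends of the bandwidth-storage tradeoff. We determine the capacity for any number of repairing nodes, with arbitrary sizes and link rates. We assume that these nodes do not fail and that the number of transmitted packets tends to infinity. For functional repair, the capacity is a cut-set bound. For exact repair by linear codes, our main result is an explicit formula for all $2\le k\le d<n$. Its special case without repairing nodes is Tian's recent characterization of the linear exact-repair tradeoff. We then find the minimal storage of the repairing nodes, at every point of the tradeoff for functional repair and at both ends for linear exact repair. The interior corner points cannot be attained by linear exact repair, whatever this storage is. At the minimum storage point, our exact-repair value is also optimal among nonlinear codes if $d=k$, if $k\le4$, or if there are at least $k-1$ repairing nodes.
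\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{D}{ata} centers and wireless storage networks protect a file by spreading coded packets over $n$ nodes, so that a data collector (DC) can recover it from any $k$ of them. Nodes break down or leave the network, and each loss is followed by a repair, in which $d$ surviving nodes send packets to a new node. The traffic of this process, the \emph{repair-bandwidth}, is a major cost of the system. It grows further when the links lose packets.

Gerami \emph{et al.} \cite{Ger14} studied this problem in packet erasure networks. Besides finding the capacity, they proposed to add $h$ \emph{repairing storage nodes}, which help in every repair but are never contacted by a DC. They showed that one such node can reduce the repair-bandwidth as much as an additional full-sized node, while storing much less. This result concerns $h=1$ and the two extreme points of the bandwidth-storage tradeoff. It also concerns functional repair, where the new node may store different packets from the failed one. In practice exact repair is often preferred, since the code then stays fixed.

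We ask for the largest file that can be stored with any given collection of repairing nodes, when these nodes do not fail and the number of packet transmissions tends to infinity. For functional repair, a cut-set analysis gives the answer. For exact repair the cut-set bound is generally not attainable, and our main result (Proposition~\ref{pro:exact}) is the capacity of linear codes for all $2\le k\le d<n$. The case $h=0$ was settled only recently, by Tian \cite{TianLin}. For $h>0$ we use new codes, in which a repairing node stores the value of a parity check, and a converse that accounts jointly for the storage and the traffic of each repairing node.

The two kinds of repair behave quite differently. At the minimum storage point, a single repairing node needs to store only one repair message under functional repair \cite{Ger14}. Under exact repair, linear or not, it must be almost as large as a full-sized node when $k$ is large and $d-k$ is fixed. We do not determine the exact-repair capacity of nonlinear codes in general.

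Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:functional} describes the model and treats functional repair. Section~\ref{sec:exact} gives the linear exact-repair capacity and the minimal storage of the repairing nodes, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Background}\label{sec:background}
Consider a file of $M$ packets and $n$ nodes that store $\alpha$ packets each. We call them \emph{complete} nodes. The \emph{reconstruction property} requires that any $k$ of them determine the file. Suppose that the links are lossless and that each of $d$ helpers sends $\beta$ packets in a repair. The largest file size under functional repair is then \cite{Dim10,Wu10}
\begin{equation}\label{eq:Cd}
C_d=\sum_{i=0}^{k-1}\min\{\alpha,(d-i)\beta\}.
\end{equation}
The ends of the resulting tradeoff are the minimum storage regenerating (MSR) point, $\alpha=(d-k+1)\beta$, and the minimum bandwidth regenerating (MBR) point, $\alpha=d\beta$.

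Reference \cite[Prop.~1]{Ger14} shows that if each helper sends $\beta'$ packets, each erased with probability $p$, the capacity is \eqref{eq:Cd} with $\beta=(1-p)\beta'$. With $h$ repairing nodes of size $\alpha'$, it gives the upper bound $C_{d+h}$, which does not depend on $\alpha'$. For $h=1$, it finds that the least $\alpha'$ attaining this bound is $\beta$ at the MSR point (with $d=n-1$) and $k\beta$ at the MBR point. The journal version \cite{Ger16} calls these nodes dedicated-for-repair nodes. Our comparisons refer to \cite{Ger14}.

Without repairing nodes, exact repair cannot attain most interior points of \eqref{eq:Cd} \cite{Shah12}. The cascade codes of Elyasi and Mohajer \cite{Cascade} and the moulin codes of Duursma, Li and Wang \cite{Moulin} attain a common tradeoff, which is optimal among linear codes \cite{TianLin}. It is optimal among all codes for $k=3$ \cite{Sas16}, for $k=4$ \cite{Moh26}, and for $d=k$ \cite{TianKK}.

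We build on these works. The proof for functional repair follows \cite{Dim10,Wu10}. Our exact-repair codes use the algebra of \cite{Moulin}; the new point is that releasing one family of parity checks gives a maximum distance separable (MDS) code that a small extra node makes repairable. Our converse uses the Vandermonde ranks and the deletion inequality of \cite{TianLin}, with weights that give the exact contribution of each repairing node.

Throughout, $2\le k\le d<n$. Table~\ref{tab:notation} collects the notation.

\begin{table}[t]
\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{c l}
\hline\hline
Symbol & Meaning\\
\hline
$n$, $h$ & numbers of complete nodes and of repairing nodes\\
$k$, $d$ & numbers of complete nodes contacted by a DC and by a new node\\
$s$, $r$ & $s=d-k$ and $r=d-k+1$\\
$\alpha$, $\alpha'_j$ & storage of a complete node and of repairing node $j$\\
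$\beta'$, $\beta'_j$ & packets that these nodes send in a repair\\
$p$, $p_j$ & erasure probabilities of their links\\
$\beta$, $\beta_j$ & $\beta=(1-p)\beta'$ and $\beta_j=(1-p_j)\beta'_j$\\
$M$ & file size\\
\hline
\end{tabular}
\end{table}

\section{Functional repair in erasure networks}\label{sec:functional}
We use the model of \cite{Ger14}, but allow the repairing nodes to differ. A packet is a symbol of $\mathrm{GF}(q)$. The source loads $n$ complete nodes, which must have the reconstruction property, and $h\ge0$ repairing nodes. The repairing nodes never fail, and their contents never change. When a complete node fails, any $d$ surviving complete nodes may be chosen as helpers, and each sends $\beta'$ packets. In addition, every repairing node $j$ sends $\beta'_j$ packets. Packets are erased independently, with probability $p<1$ or $p_j<1$, respectively. All sizes are positive real numbers. In a code of \emph{scale} $N$, they are multiplied by $N$ and rounded down.

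Codes are deterministic. They may depend on the failures, the helper sets and the past erasure patterns, which are known to all nodes and DCs. A functional repair \emph{succeeds} if the reconstruction property still holds for the erasure pattern that occurred. An exact repair succeeds if, for that pattern, the received packets determine the lost content. A code is \emph{linear} if the stored packets are linear functions of the file and the sent packets are linear functions of the helper's content.

\begin{mydef}
A file size $M$ is achievable if there are codes of scale $N\to\infty$ such that, for every fixed finite sequence of failures and helper sets, all repairs succeed with probability tending to one. The supremum of the achievable sizes is denoted by $\CF$ for functional repair with arbitrary codes, and by $\CE$ for exact repair with linear codes.
\end{mydef}

The following standard argument, whose first part is also used in \cite{Ger14}, removes the erasures.

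\begin{lem}\label{lem:erasure}
(i) Suppose that a lossless linear code over an extension of $\mathrm{GF}(q)$ supports unlimited repairs of a file of size $cM$, with storage and traffic at most $c$ times $\alpha,\alpha'_j,\beta,\beta_j$. Then every size below $M$ is achievable by linear codes with the same kind of repair.

(ii) Let $M$ be achievable, and fix $\epsilon>0$ and a finite sequence of repairs. For large $N$, these repairs succeed for some erasure pattern in which each complete helper delivers at most $(1+\epsilon)N\beta$ packets per repair, and repairing node $j$ at most $(1+\epsilon)N\beta_j$.
\end{lem}
\begin{proof}
(i) Regard the code as linear over $\mathrm{GF}(q)$, which only changes $c$, and take $\lfloor(1-\epsilon)N/c\rfloor$ copies. A complete helper sends $\lfloor N\beta'\rfloor$ random linear combinations of its at most $(1-\epsilon)N\beta$ repair packets. Except with probability $e^{-\Omega(N)}$, at least $(1-\epsilon/2)N\beta$ of them arrive. These fail to have full rank with probability at most $q^{-\epsilon N\beta/2}$. Hence some fixed choice of combinations fails with probability $e^{-\Omega(N)}$. The repairing nodes are treated in the same way.

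(ii) By the law of large numbers, the bounds on the deliveries hold with probability tending to one. This event therefore intersects the event of success.
\end{proof}

Fixing the pattern in (ii) makes the repairs lossless. Each converse below uses either one finite sequence of repairs or single repairs from the initial state. The bounds are also continuous and homogeneous of degree one in the sizes. It is therefore enough to prove them for lossless codes with integer sizes.

\begin{pro}\label{pro:functional}
The functional-repair capacity is
\begin{equation}\label{eq:CF}
\CF=\min_{0\le m\le k}\Big\{(k-m)\alpha+\Big(mr+\binom m2\Big)\beta+\sum_{j=1}^h\min\{\alpha'_j,m\beta_j\}\Big\}.
\end{equation}
\end{pro}
\begin{proof}
Let nodes $k-m+1,\dots,k$ fail in turn, and let the helpers of node $i$ include nodes $1,\dots,i-1$. The final contents of nodes $1,\dots,k$, and hence the file, are determined by the contents of the first $k-m$ nodes, the packets that each new node $i$ gets from its other $d-i+1$ complete helpers, and the packets from the repairing nodes. Together, the $m$ messages of repairing node $j$ take at most $q^{\min\{\alpha'_j,m\beta_j\}}$ values. Counting gives the upper bound.

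For the achievability, consider the information flow graph. Each storage node is an edge from an $in$ vertex to an $out$ vertex, with capacity equal to its storage. Repair links have capacity $\beta$ or $\beta_j$. The links from the source and those into a DC have infinite capacity.

In a finite cut, the DC side contains at least $k$ $out$ vertices of complete nodes. Number the earliest $k$ of them $0,\dots,k-1$. If the $in$ vertex of number $i$ is on the source side, this node contributes $\alpha$. Otherwise it is a regenerated node with at most $i$ complete helpers on the DC side, and it contributes at least $(d-i)\beta$. Suppose that $m$ nodes are of the second kind. Then the $k$ nodes contribute at least $(k-m)\alpha+(mr+\binom m2)\beta$. Repairing node $j$ contributes $\alpha'_j$ if its $out$ vertex is on the DC side, and at least $m\beta_j$ otherwise. So every cut has capacity at least \eqref{eq:CF}.

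For integer sizes, Appendix~\ref{app:functional} gives a linear code that attains this value for unlimited repairs. Scaling, rounding down and Lemma~\ref{lem:erasure}(i) complete the proof.
\end{proof}

We call the system \emph{homogeneous} if $h\ge1$ and $\alpha'_j=\alpha'$, $\beta_j=\beta$ for all $j$. This is the setting of \cite{Ger14}. Its MSR and MBR points are those of $C_{d+h}$, namely $\alpha=(r+h)\beta$ and $\alpha=(d+h)\beta$. Exchanging the two minima in \eqref{eq:CF} gives the following.

\begin{col}\label{col:functional}
In a homogeneous system, $\CF=\min\{C_{d+h},\,C_d+h\alpha'\}$. Hence $\CF=C_{d+h}$ if and only if $\alpha'\ge(C_{d+h}-C_d)/h$. This threshold is $k\beta$ at the MBR point. At the MSR point it is $(h+1)\beta/2$ for $h\le k$.
\end{col}

\section{Exact repair in erasure networks}\label{sec:exact}
\subsection{The capacity gain of repairing storage nodes}
The capacity is expressed through one function. Define
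\begin{equation}\label{eq:phi}
\varphi(0)=0,\qquad \varphi(m+1)=\frac{m+1}{k-m}\big(s\varphi(m)+m\big),\quad m=0,\dots,k-1,
\end{equation}
and extend $\varphi$ to $[0,k]$ by linear interpolation. Thus $\varphi(1)=0$ and $\varphi(2)=2/(k-1)$. For integers $1\le m<k$, let
\[
v_m=\frac1{m\varphi(m+1)-(m+1)\varphi(m)},\qquad u_m=v_m\big(\varphi(m+1)-\varphi(m)\big).
\]
These numbers are chosen so that $u_mx-v_m\varphi(x)=1$ on $[m,m+1]$. Let also $u_k=1/k$ and $v_k=0$. For $1\le m\le k$, put
\[
f_m(x)=\begin{cases}u_mx-v_m\varphi(x),&0\le x\le m,\\ 1,&x\ge m.\end{cases}
\]

\begin{lem}\label{lem:phi}
The function $\varphi$ and the sequence $\theta(y)=\varphi(y+1)/(y+1)$, $y=0,\dots,k-1$, are convex. The ratio $\varphi(x)/x$ is strictly increasing on $[1,k]$, and $u_m,v_m>0$ for $m<k$. Each $f_m$ is concave and nondecreasing, and $f_m(x)\le u_mx$. Moreover,
\begin{equation}\label{eq:fm}
f_m(x)\ge u_mx-v_m\varphi(x)\quad\text{on }[0,k],\quad\text{with equality if }x\le m+1.
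\end{equation}
\end{lem}
\begin{proof}
Call a sequence good if it is nonnegative, nondecreasing and convex. A product of good sequences is good. Suppose that $\varphi$ is good on $\{0,\dots,m\}$, with $m<k$. Then so are $\theta(y)=(s\varphi(y)+y)/(k-y)$ and $\varphi(y+1)=(y+1)\theta(y)$. Since $\varphi(0)=\varphi(1)=0$, $\varphi$ is good on $\{0,\dots,m+1\}$. By induction, $\varphi$ and $\theta$ are convex.

On $(1,k]$, the ratio $\varphi(x)/(x-1)$ is positive and nondecreasing. Hence $\varphi(x)/x$ is strictly increasing, which gives $u_m,v_m>0$ for $m<k$. The function $u_mx-v_m\varphi(x)$ is then concave, has initial slope $u_m$, and equals one on $[m,m+1]$. So it is nondecreasing on $[0,m]$ and never exceeds one. This gives the claims on $f_m$ for $m<k$. They are clear for $f_k(x)=\min\{x/k,1\}$.
\end{proof}

We can now state the main result.

\begin{pro}[\emph{Linear exact-repair capacity}]\label{pro:exact}
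Let $2\le k\le d<n$ and $h\ge0$, and put $\xi_j=k\beta_j/\alpha'_j$. The capacity under exact repair with linear codes is $\CE=\min\{k\alpha,B_1,\dots,B_k\}$, where
\begin{equation}\label{eq:Bm}
B_m=k\alpha-ku_m(\alpha-r\beta)+kv_m\beta+\sum_{j=1}^h\alpha'_jf_m(\xi_j).
\end{equation}
\end{pro}
\begin{proof}
See Appendix~\ref{app:converse} for the converse and Section~\ref{sec:codes} for the achievability.
\end{proof}

For $h=0$ and $p=0$, this is the tradeoff of \cite{TianLin}. One can apply that result after fixing the contents of the repairing nodes, but this only gives \eqref{eq:Bm} with $f_m$ replaced by one. To see the difference, let $k=d=3$ and $h=1$. Then
\[
B_2=\tfrac43\alpha+2\beta+\min\big\{\tfrac53\beta_1,\ \tfrac19\alpha'_1+\tfrac43\beta_1,\ \alpha'_1\big\}.
\]
For $\alpha=3$, $\alpha'_1=2$ and $\beta=\beta_1=1$, we get $\CE=68/9$. The cut-set bound and the bound obtained from \cite{TianLin} both equal $8$.

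\subsection{Capacity-achieving codes}\label{sec:codes}
The next lemma gives a family of MDS codes. As its mode $m$ grows, each packet of the repairing node protects more data, and the complete helpers must send more.

\begin{lem}\label{lem:code}
Let the field have at least $n$ elements, and let $1\le m\le k$ be an integer. There is a lossless linear exact-repair code with one repairing node and the following sizes, in units of $\binom km$ packets. The repairing node stores $1$ and sends $m/k$. A complete node stores $(r\varphi(m)+m)/k$ and sends $\varphi(m)/k$. The file size is $r\varphi(m)+m$.

There is also a lossless linear exact-repair code without repairing nodes that has $\alpha=r\beta$ and $M=k\alpha$ (an ordinary MSR code).
\end{lem}
\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

Running codes side by side on separate parts of the file adds their sizes. Let mode $0$ be the empty code. By mixing adjacent modes, we obtain the sizes of Lemma~\ref{lem:code} for every real mode $x\in[0,k]$, with repairing storage at most $1$. We may use any real number of units of such a code, since rational approximations from below suffice in Lemma~\ref{lem:erasure}(i).

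We may also restrict a code to the files for which its repairing node stores zero. This \emph{restricted} code needs no repairing node, and its file size is smaller by at most $1$ per unit.

\begin{proof}[Proof of the achievability in Proposition~\ref{pro:exact}]
Put $\Gamma=k(\alpha-r\beta)$. If $\Gamma\le0$, the ordinary MSR code achieves $k\alpha$. Otherwise, let $\Delta=k\alpha-\min\{k\alpha,B_1,\dots,B_k\}\ge0$. Then
\begin{equation}\label{eq:defect}
\Delta+\sum_j\alpha'_jf_m(\xi_j)\ge u_m\Gamma-kv_m\beta,\qquad 1\le m\le k.
\end{equation}
For $m=k$, this says that $k\Delta+\sum_j\alpha'_j\min\{k,\xi_j\}\ge\Gamma$. By continuity, there is an $x\in(0,k]$ with
\begin{equation}\label{eq:level}
\Delta x+\sum_j\alpha'_jx_j=\Gamma,\qquad\text{where }x_j=\min\{x,\xi_j\}.
\end{equation}
For each $j$, use $\alpha'_j$ units of mode $x_j$, served by repairing node $j$. This node stores at most $\alpha'_j$ and sends $\alpha'_jx_j/k\le\beta_j$. Add $\Delta$ units of the restricted code of mode $x$. So far, a complete helper sends
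\[
\beta^*=\frac1k\Big(\Delta\varphi(x)+\sum_j\alpha'_j\varphi(x_j)\Big).
\]

We claim that $\beta^*\le\beta$. If $x\le1$, then $\beta^*=0$. Otherwise, choose $1\le m<k$ with $m\le x\le m+1$. Then $f_m(x)=1$ and $f_m(\xi_j)=f_m(x_j)$. By \eqref{eq:fm} and \eqref{eq:level}, the left side of \eqref{eq:defect} equals $u_m\Gamma-kv_m\beta^*$. Since $v_m>0$, the claim follows.

Finally, add an ordinary MSR code with traffic $\beta-\beta^*$ per helper. A complete node now stores $r\beta^*+\Gamma/k+r(\beta-\beta^*)=\alpha$. Every component holds $k$ times its node size, except that the restricted one loses at most $\Delta$. The file size is thus at least $k\alpha-\Delta$.
\end{proof}

\subsection{Minimum repairing storage at the MSR point}
Consider a homogeneous system with $\alpha=(r+h)\beta$, so that $C_{d+h}=k\alpha$. We shall use the estimate
\begin{equation}\label{eq:philow}
\varphi(x)\ge\frac{x(x-1)}{k+1-x},\qquad 1\le x\le k.
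\end{equation}
It holds at the integers by \eqref{eq:phi}, and between them because its right side is convex. In particular, $\varphi(k)\ge k$. By Lemma~\ref{lem:phi}, the equation
\[
h\varphi(x)=x
\]
therefore has exactly one root $x^*$ in $(1,k]$. Another consequence of \eqref{eq:philow} is
\begin{equation}\label{eq:gap}
e\varphi(x)>x\qquad\text{for }x=\frac{2k}{e+1},\quad 1\le e\le k-2,
\end{equation}
since here $e(x-1)-(k+1-x)=k-1-e>0$.

\begin{col}\label{col:msr}
At the MSR point of a homogeneous system, $\CE=k\alpha$ if and only if $\alpha'\ge k\beta/x^*$. This threshold is always less than $\alpha$. For $h\le k-2$, it is strictly greater than the threshold for functional repair.
\end{col}
\begin{proof}
With $\xi=k\beta/\alpha'$, the condition $B_m\ge k\alpha$ reads $f_m(\xi)\ge u_m\xi-v_m\xi/h$. For $m=k$, it says that $\xi\le k$. Given this, \eqref{eq:fm} shows that the condition for $m=k-1$ is $h\varphi(\xi)\le\xi$, and that it implies the other conditions. So $\CE=k\alpha$ if and only if $\xi\le x^*$.

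Next, let $m=\lfloor k/(r+h)\rfloor$. From \eqref{eq:phi} and $\varphi(m)\le m\theta(m)$, we get $(k-rm)\theta(m)\le m$. As $k-rm\ge hm$ and $\theta(0)=0$, this gives $h\theta(m)\le1$. Hence $x^*\ge m+1>k/(r+h)$, that is, $k\beta/x^*<\alpha$.

Finally, \eqref{eq:gap} with $e=h$ gives $x^*<2k/(h+1)$, so $k\beta/x^*>(h+1)\beta/2$.
\end{proof}

Thus the value $\alpha'=\beta$ of \cite{Ger14} does not carry over to linear exact repair for any $k\ge3$. Table~\ref{tab:msr} shows the thresholds for the system $(n,k,d)=(10,5,9)$ used there. For $h=1$, an optimal code consists of two copies of the code of mode $2$ and three copies of the code of mode $3$. It has $M=780$, $\alpha=156$, $\beta=26$ and $\alpha'=50$.

\begin{table}[t]
\caption{Minimal $\alpha'/\beta$ at the MSR point for $k=5$, $d=9$}\label{tab:msr}
\centering
\begin{tabular}{l c c c c}
\hline\hline
 & $h=1$ & $h=2$ & $h=3$ & $h=4$\\
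\hline
Functional repair & $1$ & $3/2$ & $2$ & $5/2$\\
Linear exact repair & $25/13$ & $30/13$ & $95/39$ & $5/2$\\
Size $\alpha/\beta$ of a complete node & $6$ & $7$ & $8$ & $9$\\
\hline
\end{tabular}
\end{table}

The next proposition limits what nonlinear codes can gain at this point.

\begin{pro}\label{pro:nonlinear}
Consider a homogeneous system with $\alpha=\kappa\beta$, where $\kappa=r+h$. Suppose that every file size below $k\alpha$ is achievable under exact repair by arbitrary codes. Then
\begin{equation}\label{eq:nonlinear}
\alpha'\ge\Big(1-\frac{\kappa(\kappa-1)}{h(d+\kappa)}\Big)\alpha .
\end{equation}
If $d=k$, or $k\le4$, or $h\ge k-1$, then also $\alpha'\ge k\beta/x^*$.
\end{pro}
\begin{proof}
In a lossless code, keep only the files that give the most frequent joint content of the repairing nodes. This leaves an exact-repair code without repairing nodes, and reduces the file size by at most $h\alpha'$. By Lemma~\ref{lem:erasure}(ii) and a passage to the limit, $M_0=k\alpha-h\alpha'$ obeys every linear bound in $\alpha,\beta$ that holds for such codes.

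By \cite[Thm.~1]{TianKK}, every $(d+1,d,d)$ exact-repair code with file size $M_0$ satisfies
\[
\binom{t+1}2M_0\le(d+1)\binom t2\alpha+\binom{d+1}2\beta,\qquad t=1,\dots,d.
\]
Any $d+1$ of our complete nodes form such a code. With $y=d/\kappa$ and $t=\lceil y\rceil$, we obtain
\[
\frac{M_0}{(d+1)\alpha}\le\frac{t(t-1)+y}{t(t+1)}\le\frac y{y+1}=\frac d{d+\kappa}.
\]
The second inequality holds because its left side is the chord of the concave function $y/(y+1)$ over $[t-1,t]$. Rearranging gives \eqref{eq:nonlinear}.

Now choose $1\le m<k$ with $m\le x^*\le m+1$. Then $u_m-v_m/h=1/x^*$. The bound \eqref{eq:Bm} without repairing nodes therefore reads $M_0\le k\alpha-hk\beta/x^*$, which is the second claim. If $d=k$, $k=3$ or $k=4$, linear codes attain the exact-repair tradeoff of arbitrary codes without repairing nodes \cite{TianKK,Sas16,Moh26}. In those cases, this bound holds for all codes. If $h\ge k-1$, which includes $k=2$, then $h\varphi(2)\ge2$ and we may take $m=1$. The bound is then $M_0\le(kr+\binom k2)\beta$, which follows from \eqref{eq:Cd}.
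\end{proof}

For fixed $d-k$ and $h$, the factor in \eqref{eq:nonlinear} tends to one as $k$ grows. Under functional repair, in contrast, $\alpha'/\alpha=(h+1)/(2\kappa)$ suffices for all $k\ge h$.

\subsection{Minimum repairing storage at the MBR and interior points}
The other corner points of $C_{d+h}$ are $\alpha=(r+h+e)\beta$ for $e=1,\dots,k-1$. At these points, $C_{d+h}=k\alpha-\binom{e+1}2\beta$.

\begin{col}
At the MBR point $e=k-1$ of a homogeneous system, $\CE=C_{d+h}$ if and only if $\alpha'\ge k\beta$. At the corner points $1\le e\le k-2$, we have $\CE<C_{d+h}$ for every $\alpha'$.
\end{col}
\begin{proof}
At the MBR point, the condition is necessary by Corollary~\ref{col:functional}. For sufficiency, give each repairing node $k\beta$ units of mode $1$, and add $\binom k2\beta$ units of the restricted code of mode $2$. Every helper sends $\beta$, a complete node stores $(h+d)\beta$, and the file size is at least $k\alpha-\binom k2\beta$.

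For $1\le e\le k-2$, let $x=2k/(e+1)$ and choose $m<k$ with $m\le x\le m+1$. By \eqref{eq:gap}, we have $1=u_mx-v_m\varphi(x)<x(u_m-v_m/e)$. Using $f_m(\xi)\le u_m\xi$ in \eqref{eq:Bm}, we get
\[
k\alpha-B_m\ge k(u_me-v_m)\beta>\frac{ke}x\beta=\binom{e+1}2\beta.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conclusion}
We determined the asymptotic capacity of a storage system with reliable repairing nodes in a packet erasure network, for functional repair and for linear exact repair. The two kinds of repair need the same repairing storage at the MBR point. At the MSR point, linear exact repair needs strictly more when $h\le k-2$. Whether nonlinear codes can exceed Proposition~\ref{pro:exact} is not settled here. It would also be useful to have optimal codes with fewer packets per node, and to find the best repair-bandwidth for a finite number of transmissions.

\appendices
\section{Codes for Proposition~\ref{pro:functional}}\label{app:functional}
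We adapt the argument of \cite{Wu10}. Let all sizes be integers, and let $M$ be the right side of \eqref{eq:CF}. Form a graph with $M$ source vertices and one vertex for each packet that is ever stored or sent. Join every source vertex to every initially stored packet. Join every packet of a helper to every packet that it sends, and every sent packet to every packet of the new node.

Call a set of $M$ currently stored packets \emph{linked} if its elements are the ends of $M$ vertex-disjoint paths from the source vertices. By the cut analysis, the information flow graph has an integral flow of value $M$ to every DC. Hence any $k$ complete nodes hold a linked set. It suffices to keep the global encoding vectors of every linked set independent.

Let $P=n\alpha+\sum_j\alpha'_j$, and take a field with more than $2M2^P$ elements. Initially, use Vandermonde vectors, any $M$ of which are independent. Now consider a set that is linked after a repair. Its determinant is a polynomial of degree at most $2M$ in the coding coefficients of that repair. Removing the last two vertices from each path that ends in the new node gives a set that was linked before the repair. If packets are simply forwarded along these paths, the two sets have the same vectors. So the polynomial is nonzero.

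There are at most $2^P$ linked sets. The product of their determinants has degree less than the field size, and is thus nonzero for some choice of coefficients. The field does not depend on the number of repairs, so this step can be repeated indefinitely.

\section{Proof of the converse in Proposition~\ref{pro:exact}}\label{app:converse}
The bound $M\le k\alpha$ is clear. Put $\Delta=k\alpha-M$. Keep only the complete nodes $1,\dots,d+1$, each repaired by the other $d$ and by the repairing nodes. Pad all contents to their full lengths $\alpha$ and $\alpha'_j$. Extending the field preserves ranks, so we may assume that it contains distinct elements $\lambda_1,\dots,\lambda_{d+1}$.

Let $\mathbf S_L=(\mathbf S_l)_{l\in L}$ be a family of matrices with $c$ columns, where $L\subseteq\{1,\dots,d+1\}$. Let $\mathcal W_t$ be the space of words $(\mathbf S_l\mathbf x(\lambda_l))_{l\in L}$, where $\mathbf x(z)$ ranges over the vectors of $c$ polynomials of degree less than $t$. Define
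\[
R_t(\mathbf S_L)=\dim\mathcal W_t,\qquad Z_t(\mathbf S_L)=\sum_{l\in L}\big(R_t(\mathbf S_L)-R_t(\mathbf S_{L\setminus l})\big).
\]
The number $R_t$ is the Vandermonde rank of \cite{TianLin}. Part (ii) below is \cite[Lemma~3]{TianLin}, and we include a proof for completeness.

\begin{lem}\label{lem:rank}
(i) There are numbers $n_0,\dots,n_{|L|}\ge0$, called the profile of $\mathbf S_L$, such that $\sum_xn_x=c$, $\sum_xxn_x=\sum_l\rank\mathbf S_l$, and $R_t=\sum_xn_x\min\{x,t\}$ for all $t\ge0$.

(ii) For $t\ge1$, we have $Z_t\le(t+1)R_t-tR_{t+1}$.
\end{lem}
\begin{proof}
Let $\Theta$ multiply block $l$ of a word by $\lambda_l$, so that $\mathcal W_\tau=\sum_{0\le a<\tau}\Theta^a\mathcal W_1$. Let $\mathcal Z$ be any $\Theta$-invariant space of words. For $\tau\ge1$, $\Theta$ maps $(\mathcal W_\tau+\mathcal Z)/(\mathcal W_{\tau-1}+\mathcal Z)$ onto $(\mathcal W_{\tau+1}+\mathcal Z)/(\mathcal W_\tau+\mathcal Z)$. Hence $\psi(\tau)=\dim(\mathcal W_\tau+\mathcal Z)-\dim\mathcal Z$ is concave, with $\psi(0)=0$.

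Taking $\mathcal Z=0$ shows that the increments $R_t-R_{t-1}$ are nonincreasing, and they lie in $[0,c]$. By interpolation, $R_t=\sum_l\rank\mathbf S_l$ for $t\ge|L|$. So (i) holds with $n_0=c-R_1$ and $n_x=2R_x-R_{x-1}-R_{x+1}$.

For (ii), let $\mathcal Z$ be spanned by the words of $\mathcal W_t$ that are supported on a single block. Then $\dim\mathcal Z=Z_t$, and $\mathcal Z$ is $\Theta$-invariant. Concavity gives $t\psi(t+1)\le(t+1)\psi(t)$, that is, $t(R_{t+1}-Z_t)\le(t+1)(R_t-Z_t)$.
\end{proof}

\emph{Step 1: the repair equations.} Let helper $i$, with content $\mathbf x_i$, send $\mathbf S_{il}\mathbf x_i$ to repair node $l$. Since the messages determine $\mathbf x_l$ and the code is linear, there are matrices $\mathbf D_{il}$ with $\mathbf x_l=\sum_i\mathbf D_{il}\mathbf S_{il}\mathbf x_i$ for every file. The sum is over all $d+h$ helpers. Write $\mathbf S_{i,L}=(\mathbf S_{il})_{l\in L}$.

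Fix a set $L$ of $k$ complete nodes. On the $k\alpha$-dimensional space of \emph{all} tuples $\mathbf x=(\mathbf x_i)_{i\in L}$, define
\[
\mathbf E_l\mathbf x=\mathbf x_l-\sum_{i\in L\setminus l}\mathbf D_{il}\mathbf S_{il}\mathbf x_i,\qquad l\in L.
\]
The tuples that come from files form a subspace $\mathcal V$ of dimension $M$. On $\mathcal V$, the content of every other node is a linear function of $\mathbf x$, and $\mathbf E_l\mathbf x$ is the sum of the terms $\mathbf D_{il}\mathbf S_{il}\mathbf x_i$ of the helpers outside $L$.

Split the coefficients of $\mathbf x(z)$ along $\mathcal V$ and a complement of dimension $\Delta$. The complement contributes at most $t\Delta$ to $R_t(\mathbf E_L)$. The words coming from $\mathcal V$ are sums of linear images of words of the families $\mathbf S_{i,L}$, one for each helper outside $L$. For repairing node $j$, such words span at most $\min\{t\alpha'_j,k\beta_j\}$ dimensions. Therefore
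\begin{equation}\label{eq:upper}
R_t(\mathbf E_L)\le t\Delta+\sum_{i\notin L}R_t(\mathbf S_{i,L})+\sum_{j=1}^h\alpha'_j\min\{\xi_j,t\},
\end{equation}
where $i$ runs over the $r$ complete nodes outside $L$.

Next, fix $i\in L$. Let $\mathcal K_t$ be the space of vectors $\mathbf x_i(z)$ of degree less than $t$ such that $\mathbf S_{il}\mathbf x_i(\lambda_l)=0$ for all $l\in L\setminus i$. Its dimension is $t\alpha-R_t(\mathbf S_{i,L\setminus i})$. Take $\mathbf x_i(z)\in\mathcal K_t$ and set the other blocks of $\mathbf x(z)$ to zero. The resulting word of $\mathbf E_L$ is supported on block $i$, where it equals $\mathbf x_i(\lambda_i)$. The kernel of this evaluation on $\mathcal K_t$ is $(z-\lambda_i)\mathcal K_{t-1}$; this is the order reduction of \cite[Lemma~2]{TianLin} in polynomial form. These words thus span $\dim\mathcal K_t-\dim\mathcal K_{t-1}$ dimensions, and
\begin{equation}\label{eq:lower}
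Z_t(\mathbf E_L)\ge\sum_{i\in L}\big(\alpha-R_t(\mathbf S_{i,L\setminus i})+R_{t-1}(\mathbf S_{i,L\setminus i})\big).
\end{equation}

\emph{Step 2: averaging and weighting.} Let $(\mu_x)_{x=0}^k$ be the average profile of $\mathbf S_{i,L}$ over all complete nodes $i$ and all $k$-sets $L$ not containing $i$. Let $(\nu_y)_{y=0}^{k-1}$ be the same average for $(k-1)$-sets. If $\bar\beta\le\beta$ is the average rank of $\mathbf S_{il}$ over complete nodes $i\ne l$, then
\begin{equation}\label{eq:moments}
\sum_x\mu_x=\sum_y\nu_y=\alpha,\qquad\sum_xx\mu_x=k\bar\beta,\qquad\sum_yy\nu_y=(k-1)\bar\beta.
\end{equation}
By \eqref{eq:lower}, the average of $Z_\tau(\mathbf E_L)$ over $L$ is at least $k\sum_{y<\tau}\nu_y$. Lemma~\ref{lem:rank}(ii) says that $R_\tau/\tau-R_{\tau+1}/(\tau+1)\ge Z_\tau/(\tau(\tau+1))$. Summing over $\tau\ge t$, we see that the average of $R_t(\mathbf E_L)$ is at least
\[
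kt\sum_y\nu_y\sum_{\tau\ge\max\{t,y+1\}}\frac1{\tau(\tau+1)}=k\sum_y\nu_y\frac{\min\{y+1,t\}}{y+1}.
\]
Together with \eqref{eq:upper}, this gives, for every $t\ge1$,
\begin{equation}\label{eq:ordert}
t\Delta+\sum_j\alpha'_j\min\{\xi_j,t\}\ge k\sum_y\nu_y\frac{\min\{y+1,t\}}{y+1}-r\sum_x\mu_x\min\{x,t\}.
\end{equation}

Fix $m$, and write $f,u,v$ for $f_m,u_m,v_m$. The function $f$ is concave and piecewise linear with integer breakpoints. It vanishes at zero and equals one from $m$ on. Hence $f(x)=\sum_{t=1}^mw_t\min\{x,t\}$, with $w_t\ge0$ and $\sum_ttw_t=1$. Multiply \eqref{eq:ordert} by $w_t$ and sum over $t$. With $g(y)=f(y+1)/(y+1)$, we obtain
\begin{equation}\label{eq:weighted}
\Delta+\sum_j\alpha'_jf(\xi_j)\ge k\sum_y\nu_yg(y)-r\sum_x\mu_xf(x).
\end{equation}

\emph{Step 3: comparing the two profiles.} Every concave function $G$ on $\{0,\dots,k-1\}$ satisfies
\begin{equation}\label{eq:concave}
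k\sum_y\nu_yG(y)\ge\sum_x\mu_x\big((k-x)G(x)+xG(x-1)\big),
\end{equation}
where terms with a zero coefficient are omitted. For affine $G$, this is an equality by \eqref{eq:moments}. For $G(y)=\min\{y,t\}$, it is the average of Lemma~\ref{lem:rank}(ii) over the families $\mathbf S_{i,L}$ with $|L|=k$, because
\[
(k-t-1)\min\{x,t\}+t\min\{x,t+1\}=(k-x)\min\{x,t\}+x\min\{x-1,t\}.
\]
Indeed, both sides equal $(k-1)x$ for $x\le t$ and $kt$ for $x>t$. Every concave $G$ is an affine function plus a nonnegative combination of the functions $\min\{y,t\}$, so \eqref{eq:concave} follows.

\emph{Step 4: the choice of $G$.} We shall find a concave $G\le g$ such that
\begin{equation}\label{eq:pointwise}
H(x):=(k-x)G(x)+xG(x-1)-rf(x)\ \ge\ \ell(x):=u(k-rx)-vx,\qquad x=0,\dots,k.
\end{equation}
For $m=k$, take $G=g=1/k$, which gives equality.

Let $m<k$. By \eqref{eq:fm}, $g=u-v\theta$ on $\{0,\dots,m\}$, and this is concave by Lemma~\ref{lem:phi}. Also, $g(y)=1/(y+1)$ for $y\ge m-1$. Let $G=g$ on $\{0,\dots,m\}$, and continue it linearly with its last slope, $-1/(m(m+1))$. Then $G$ is concave, and $G\le g$ by the convexity of $1/(y+1)$.

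For $x\le m$, we have $xG(x-1)=f(x)$ and $(k-x)\theta(x)=s\varphi(x)+x$. Hence
\[
H(x)=(k-x)g(x)-sf(x)=u(k-x)-v\big(s\varphi(x)+x\big)-s\big(ux-v\varphi(x)\big)=\ell(x).
\]
For $x\ge m$, $H$ is linear with slope $-(k-1)/(m(m+1))$. The slope of $\ell$ is smaller, since it equals
\[
H(m)-H(m-1)=\frac{k-m}{m+1}-\frac{k-m+1}m-s\big(1-f(m-1)\big)\le-\frac{k+1}{m(m+1)}.
\]
This proves \eqref{eq:pointwise}. Combining \eqref{eq:weighted}, \eqref{eq:concave}, \eqref{eq:pointwise} and \eqref{eq:moments}, we get
\[
\Delta+\sum_j\alpha'_jf(\xi_j)\ge\sum_x\mu_x\ell(x)=ku\alpha-k(ur+v)\bar\beta\ge ku(\alpha-r\beta)-kv\beta,
\]
which is $M\le B_m$.

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
\emph{The algebra.} As in \cite{Moulin}, we combine a tensor algebra with an exterior algebra. Let $\mathcal A$ be generated by $e_1,\dots,e_d$, subject to $e_a^2=0$ and $e_ae_b=-e_be_a$ for all $a\le k$ and all $b$. A basis consists of the monomials formed by an arbitrary word in $e_{k+1},\dots,e_d$, followed by an increasing product of distinct generators among $e_1,\dots,e_k$. The length of the word is the \emph{weight} of the monomial. The monomials of weight zero span the exterior algebra $\Lambda$ on $e_1,\dots,e_k$. With subscripts denoting degrees, we have for $m\ge1$
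\begin{equation}\label{eq:split}
\mathcal A_m=\Lambda_m\oplus\bigoplus_{b>k}e_b\mathcal A_{m-1}.
\end{equation}
Left multiplication by $e_b$ is injective for $b>k$. So $a_m=\dim\mathcal A_m$ satisfies $a_0=1$ and $a_m=sa_{m-1}+\binom km$.

Choose distinct field elements $\lambda_1,\dots,\lambda_n$. For each node $l$, define a linear map $\partial_l$ by
\begin{equation}\label{eq:der}
\partial_l1=0,\qquad\partial_l(e_ay)=\lambda_l^{a-1}y-e_a\partial_ly .
\end{equation}
On the free algebra, this rule defines an antiderivation that annihilates $e_a^2$ and $e_ae_b+e_be_a$. It is therefore well defined on $\mathcal A$, and it preserves $\Lambda$. By \eqref{eq:der}, $\partial_l^2(e_ay)=e_a\partial_l^2y$, so $\partial_l^2=0$. Moreover, $y=\partial_l(e_1y)+e_1\partial_ly$. Hence the kernel of $\partial_l$ equals its image, both in $\mathcal A$ and in $\Lambda$.

It follows that the rank $b_m$ of $\partial_l$ on $\mathcal A_m$ satisfies $b_0=0$ and $b_m+b_{m+1}=a_m$. In the same way, its rank on $\Lambda_m$ is $\binom{k-1}{m-1}$. The numbers $\epsilon_m=b_m-sb_{m-1}-\binom{k-1}{m-1}$ satisfy $\epsilon_1=0$ and $\epsilon_m+\epsilon_{m+1}=a_m-sa_{m-1}-\binom km=0$. Thus, for $m\ge1$,
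\begin{equation}\label{eq:ab}
b_m=sb_{m-1}+\binom{k-1}{m-1},\qquad a_{m-1}=rb_{m-1}+\binom{k-1}{m-1}.
\end{equation}
Comparison with \eqref{eq:phi} gives $b_{m-1}=\binom km\varphi(m)/k$ for $1\le m\le k$.

\emph{Encoding.} Let $1\le m\le k+1$. The file is a tuple $(y_1,\dots,y_k)$ of elements of $\mathcal A_{m-1}$. By \eqref{eq:split}, there are unique $y_{k+1},\dots,y_d\in\mathcal A_{m-1}$, depending linearly on the file, such that
\[
Y=\sum_{a=1}^de_ay_a\in\Lambda_m.
\]
The repairing node stores $Y$, which takes $\binom km$ packets. Complete node $i$ stores $X_i=\sum_{a=1}^d\lambda_i^{a-1}y_a$, which takes $a_{m-1}$ packets. Imposing $Y=0$ gives, up to notation, the moulin code of \cite{Moulin}.

\emph{Repair.} When node $l$ fails, complete helper $i$ sends $\partial_lX_i=\sum_a\lambda_i^{a-1}\partial_ly_a$, which takes $b_{m-1}$ packets. The repairing node sends $\partial_lY$, which takes $\binom{k-1}{m-1}=\binom km m/k$ packets. From any $d$ complete helpers, the new node obtains all $\partial_ly_a$ by inverting a Vandermonde matrix. By \eqref{eq:der}, it then recovers
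\[
X_l=\partial_lY+\sum_{a=1}^de_a\,\partial_ly_a.
\]

\emph{Reconstruction.} Suppose that $X_i=0$ on $k$ nodes. Inverting a $k\times k$ Vandermonde matrix expresses $y_1,\dots,y_k$ as linear combinations of $y_{k+1},\dots,y_d$. Suppose that the latter are not all zero. Let $w$ be the largest weight occurring in them, and let $y_b^{(w)}$ be the part of $y_b$ of weight $w$. For $a\le k$, the term $e_ay_a$ has weight at most $w$. So the part of $Y$ of weight $w+1$ is $\sum_{b>k}e_by_b^{(w)}$, which is nonzero by \eqref{eq:split}. This contradicts $Y\in\Lambda_m$. Hence all $y_a$ vanish, and any $k$ complete nodes determine the file.

For $m\le k$, the sizes stated in the lemma follow from \eqref{eq:ab}. For $m=k+1$, we have $\Lambda_m=0$ and $a_k=rb_k>0$. No repairing node is then needed, and we obtain the ordinary MSR code.

\end{document}
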